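\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\ep}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Z}{\mathbb{Z}}
\begin{document}

\title{Higher order corrections of an independence test in a multivariate Poisson model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the likelihood ratio test of independence for Poisson counts that share a common Poisson component. The null hypothesis lies on the boundary, and the data are discrete. Larsson (2021) expanded the null expectation of the test statistic and proposed a Bartlett correction. We show that a term of order $n^{-1/2}$ is missing from that expansion, and that the Bartlett corrected test has a size error of this order.

We then expand the null distribution itself, including its oscillating terms, with remainder $O(n^{-3/2})$. In every dimension, this gives an explicit nonrandomized test with size error $O(n^{-3/2})$, locally uniformly in the nuisance parameters. A much simpler correction attains the same order for almost all parameter values, but not for all. The nonrandomized exact conditional test has size error $O(n^{-k})$ for every $k$.
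\end{abstract}

\section{Introduction}

Let $Q_n$ be twice the log likelihood ratio for one restriction, based on $n$ observations. In regular problems $EQ_n=1+b/n+o(n^{-1})$, and the correction of Bartlett (1937) refers $Q_n/(1+b/n)$ to $\chi^2(1)$. Lawley (1956) found that the same factor also adjusts the higher cumulants. The gain in accuracy rests on two facts. The $n^{-1/2}$ terms from the two tails of the signed root of $Q_n$ cancel, and the distribution is smooth. The first fact is lost on the boundary of the parameter space, where only one tail is seen and the limit is $\frac12\chi^2(0)+\frac12\chi^2(1)$ (Self and Liang, 1987). The second is lost for counts (Frydenberg and Jensen, 1989).

Both difficulties occur in the model $Y_j=U+U_j$, $j=1,\dots,m$, where $m\ge2$ and $U,U_1,\dots,U_m$ are independent Poisson variables with means $\lambda,\mu_1,\dots,\mu_m$ (Karlis, 2003). Independence is the hypothesis $H_0$: $\lambda=0$. The main result of Larsson (2021) is an expansion of $E(Q_n\mid\hat\lambda>0)$ of the form $1+\mathrm{const}/n+O(n^{-3/2})$. In his simulations, the resulting correction helped for $m=2$ but not for $m>2$. He suggested that it might be improved by taking $P(\hat\lambda>0)$ into account, or by making it nonlinear.

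Let $0<\alpha<1/2$, and let $z_\alpha$ be the upper $\alpha$ point of the standard normal distribution. For every $m\ge2$ we prove the following under $H_0$.
\begin{enumerate}
\item With explicit functions $a<0$ and $b$ of $\mu$,
$$EQ_n=\tfrac12+\sqrt{2/\pi}\,a\,n^{-1/2}+\tfrac12b\,n^{-1}+O(n^{-3/2}).$$
We also expand $P(\hat\lambda>0)$ (proposition \ref{pmean}). Larsson's expansion does not hold as stated, and at no $\mu$ is the size error of the Bartlett corrected test $o(n^{-1/2})$ (corollary \ref{cor}).
\item Our main result is an explicit expansion of the distribution of $Q_n$ given the marginal totals, with remainder $O(n^{-3/2})$ (proposition \ref{pmain}). It yields a test of size $\alpha+O(n^{-3/2})$, uniformly for $\mu$ in compact subsets of $(0,\infty)^m$ (proposition \ref{ptests}).
\item The test that rejects when
\begin{equation}
\sqrt{Q_n}>z_\alpha+\frac{a}{\sqrt n}+\frac{(b-a^2)z_\alpha}{2n},\label{simple}
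\end{equation}
with $a$ and $b$ evaluated at the sample means, has size $\alpha+O(n^{-3/2})$ for almost every $\mu$. At rational $\mu$, no critical value of this smooth kind has size error $o(n^{-1/2})$ (proposition \ref{psmooth}).
\item Without any randomization, the exact conditional test based on $Q_n$ has size $\alpha-O(n^{-k})$ for every $k$ (proposition \ref{ptests}).
\end{enumerate}

Higher order theory on the boundary was developed by del Castillo and L\'opez-Ratera (2006), who obtained relative error $O(n^{-1})$ in one-parameter exponential models. See also Elkantassi et al.\ (2023). Adjusting the mean and variance of the signed root, as in (\ref{simple}), is a known device in regular continuous models (DiCiccio et al., 2001). The issue here is its validity. Sawtooth terms for lattice sums go back to Esseen (1945). The closest precedent for our expansion is G\"otze and van Zwet (2021). For a self-normalized sum of three-point variables, they found a Gaussian smoothed sawtooth of order $n^{-1/2}$, with remainder $O(n^{-1})$. The role of irrational coefficients was studied for linear statistics by Decrouez and Hall (2013). In the present model with $m=2$, conditioning on the totals was used by Ahmed (1961). His locally most powerful test is randomized, and its statistic has atoms of order $n^{-1/2}$.

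Section 2 expands the likelihood, and section 3 derives the null distribution. The corrected tests are treated in section 4. Section 5 has numerical examples, and section 6 contains closing remarks.

\section{Asymptotic expansion of the likelihood}

Let $y_1,\dots,y_n\in\Z_{\ge0}^m$ be the sample, $S=\sum_iy_i$ and $\nu=S/n$. Write $P_S$ and $E_S$ for the null distribution given $S$. Under $P_S$, the $m$ columns of the data are independent multinomial vectors with equal cell probabilities. We put $\ep=n^{-1/2}$ and $L=\log n$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function.

In sections 2 and 3, all bounds are uniform for $\nu$ in a compact subset of $(0,\infty)^m$. The positive constants $c$ and $C$ may change from line to line. A quantity is \emph{negligible} if it is $O(n^{-k})$ for every $k$.

Let $P_\nu$ be the law of a sample of independent Poisson variables with means $\nu_j$, and let $\av{f}$ be the expectation of $f(y_1)$ under it. We obtain $P_S$ from $P_\nu$ by conditioning on an event of probability at least $cn^{-m/2}$. Hence events that are negligible under $P_\nu$ are negligible under $P_S$. Finally, let
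$$p=\prod_j\nu_j,\quad s_k=\sum_j\nu_j^{-k},\quad J=\sum_{j<k}\frac1{\nu_j\nu_k},\quad I=\prod_j(1+\nu_j^{-1})-1-s_1,$$
and $\eta_j=(y_j-\nu_j)/\sqrt{\nu_j}$, where $y_j$ denotes a coordinate of a generic observation $y$.

The maximum likelihood estimates satisfy $\hat\lambda+\hat\mu_j=\nu_j$ (Karlis, 2003). Thus $Q_n=2\max\Lambda(\lambda)$ over $0\le\lambda\le\min_j\nu_j$, where $\Lambda(\lambda)=\sum_i\log\rho(\lambda;y_i)$ and
\begin{equation}
\rho(\lambda;y)=e^{(m-1)\lambda}\prod_j\Bigl(1-\frac\lambda{\nu_j}\Bigr)^{y_j}\sum_{k\ge0}Z_k(y)\frac{\xi^k}{k!},\qquad \xi=\frac{\lambda}{\prod_j(\nu_j-\lambda)}.\label{rho}
\end{equation}
Here $Z_k(y)=\prod_jy_j(y_j-1)\cdots(y_j-k+1)$. We write $R_n=\sqrt{Q_n}$.

Let $h_k$ and $\ell_k$ be the $k$th derivatives of $\rho$ and $\log\rho$ at zero with respect to $\theta=\lambda\sqrt I$. They are polynomials in $y$. From (\ref{rho}),
\begin{align}
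\sqrt I\,h_1&=\frac{Z_1}{p}-\sum_j\frac{y_j}{\nu_j}+m-1=\sum_{|A|\ge2}\ \prod_{j\in A}\frac{y_j-\nu_j}{\nu_j},\label{h1}\\
I\ell_2&=\frac{Z_2-Z_1^2}{p^2}+\frac{2s_1Z_1}{p}-\sum_j\frac{y_j}{\nu_j^2},\qquad h_2=\ell_2+h_1^2,\label{h2}
\end{align}
where $A$ runs over subsets of $\{1,\dots,m\}$. In particular $\av{h_1^2}=1$. The marginal distributions in (\ref{rho}) do not depend on $\lambda$, so each $h_k$ is orthogonal to all polynomials in a single coordinate. Put $M_{jk\cdots}=\av{h_jh_k\cdots}$. Expanding the logarithm gives
\begin{equation}
\begin{aligned}
c_2&:=\av{\ell_1\ell_2}=M_{12}-M_{111},\\
c_3&:=\av{\ell_1\ell_3}=M_{13}-3M_{112}+2M_{1111},\\
k_3&:=\av{\ell_3}=2M_{111}-3M_{12},\\
k_4&:=\av{\ell_4}=12M_{112}-4M_{13}-3M_{22}-6M_{1111},
\end{aligned}\label{ident}
\end{equation}
together with $\av{\ell_1}=0$ and $\av{\ell_2}=-1$. The two constants of the introduction are
\begin{equation}
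\begin{aligned}
a&=-M_{111}/6,\\
b&=\frac JI+\frac{M_{1111}}2-M_{112}+\frac{M_{22}}4-\frac{M_{111}^2}3+M_{111}M_{12}-\frac{M_{12}^2}4.
\end{aligned}\label{ab}
\end{equation}
They involve only Poisson moments of the polynomials (\ref{h1}) and (\ref{h2}). The second and third central Poisson moments are positive, so (\ref{h1}) shows that $a<0$.

\subsection*{Integer coordinates}

Define $\kappa_k(y)$ by $\log\sum_kZ_k\xi^k/k!=\sum_k\kappa_k\xi^k/k!$. These polynomials are integer valued. They vanish when some coordinate of $y$ is zero, and in particular at the unit vectors. At $y=(j,1,\dots,1)$ they equal $(-1)^{k-1}(k-1)!\,j^k$.

Fix $d\ge4$. It follows that the vectors $(y,\kappa_1(y),\dots,\kappa_d(y))$ generate the product of $\Z^m$ and a lattice of rank $d$. Choose a triangular basis of this lattice. Its coordinates are polynomials $t_1,\dots,t_d$ such that the vectors $(y,t_1(y),\dots,t_d(y))$ generate $\Z^{m+d}$, and $t_k$ is a combination of $\kappa_1,\dots,\kappa_k$ with positive last coefficient. We may take
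$$t_1=\kappa_1=Z_1,\qquad t_2=\tfrac12(\kappa_1+\kappa_2)=\tfrac12\{Z_2-Z_1(Z_1-1)\},$$
because this pair is integer valued and equals $(1,0)$ and $(2,-1)$ for $j=1,2$.

Orthogonalize the sequence $1,\eta_1,\dots,\eta_m,t_1,\dots,t_d$ with respect to $\av\cdot$. Write the residual of $t_k$ as $\sigma_ku_k$, with $\sigma_k>0$ and $\av{u_k^2}=1$. Then $u_1=h_1$ and $\sigma_1=p\sqrt I$. Put
$$T_k=\sum_it_k(y_i),\qquad x_k=\ep\sum_iu_k(y_i),\qquad X_k=\ep\sum_i\{\ell_k(y_i)-\av{\ell_k}\}.$$
By (\ref{rho}), $\ell_k$ is a combination of $1$, the $\eta_j$ and $\kappa_1,\dots,\kappa_k$, with coefficient $\sigma_1^{-k}$ on $\kappa_k$. Since $\sum_i(y_i-\nu)=0$, we have under $P_S$ that
\begin{equation}
T_k=n\av{t_k}+\sqrt n\sum_{j\le k}\av{t_ku_j}x_j,\qquad X_k=\sum_{j\le k}\av{\ell_ku_j}x_j.\label{tri}
\end{equation}
The diagonal coefficients are $\sigma_k$ and $\gamma_k:=\av{\ell_ku_k}>0$. So, given $T_1,\dots,T_{k-1}$, the variable $x_k$ lies on a grid with spacing $\ep/\sigma_k$. Also $X_1=x_1$ and $X_2=c_2x_1+\gamma_2x_2$. The number $\gamma_2$ is a curvature in the sense of Efron (1975).

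With $\Pi=\sum_j\av{h_1^2\eta_j}^2$, the relation $\gamma_2u_2=\ell_2+1-c_2u_1+\sum_j\av{h_1^2\eta_j}\eta_j$ gives
\begin{equation}
\begin{aligned}
\gamma_2^2&=M_{22}-2M_{112}+M_{1111}-1-c_2^2-\Pi,\\
\gamma_2\av{u_1^2u_2}&=M_{112}-M_{1111}+1-c_2M_{111}+\Pi.
\end{aligned}\label{gam}
\end{equation}

\subsection*{The root of the test statistic}

We first exclude large $\theta$, by the usual Hellinger argument. Let $H^2=\av{(\sqrt\rho-1)^2}$. The mean of $(y_1-\nu_1)(y_2-\nu_2)$ under the alternative is $\lambda$, and its second moment is bounded. The Cauchy--Schwarz inequality therefore gives $\lambda\le CH$, and so
$$E_\nu e^{\Lambda(\lambda)/2}=(1-H^2/2)^n\le e^{-cn\lambda^2}.$$
Now $e^{\Lambda(\lambda)}$ is $e^{n(m-1)\lambda}$ times a polynomial of degree at most $Cn$. Split the range $\theta\ge\ep L^2$ into $O(n)$ intervals of length at most $1/n$. By Markov's inequality for the derivative of a polynomial, the supremum of $e^\Lambda$ over such an interval is at most $C$ times its maximum over $Cn^2$ equally spaced points. A union bound shows that, outside a negligible event, $\Lambda<0$ for all $\theta\ge\ep L^2$.

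Outside a further negligible event, all counts are at most $L$, $|x|\le L$ and $|X_{d+1}|\le L$. For the last two bounds, truncate the counts at $L$ and use Bernstein's inequality. Since $Z_k\le Z_1^k$, each $\log\rho(\lambda;y_i)$ is then analytic and bounded for complex $|\theta|\le cL^{-m}$. For $|\theta|\le\ep L^2$, Cauchy's estimates give
$$n^{-1}\Lambda=F(\theta;\ep X)+O(L^C|\theta|^{d+2}),\qquad F(\theta;\chi)=\sum_{k=1}^{d+1}(\av{\ell_k}+\chi_k)\frac{\theta^k}{k!},$$
and the second $\theta$ derivative of $n^{-1}\Lambda$ is $-1+o(1)$. Hence $\hat\lambda>0$ exactly when $x_1>0$, and then the maximizers of $\Lambda$ and $F$ in this range are both $O(\ep x_1)$.

For small $\chi$, the local maximizer $\hat\theta$ of $F$ is analytic in $\chi$ and equals $\chi_1\{1+O(|\chi|)\}$. The local maximum is $\chi_1^2\Psi(\chi)/2$, with $\Psi$ analytic and $\Psi(0)=1$. Thus $Q_n=x_1^2\{\Psi(\ep X)+O(\ep^dL^C)\}$ when $x_1>0$. The derivative of the maximum with respect to $\chi_k$ is $\hat\theta^k/k!$. Consequently, the derivative of $\chi_1\sqrt\Psi$ is $\chi_1^{k-1}\{1+O(|\chi|)\}/k!$. Solving for $\hat\theta$ by iteration, we find
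\begin{equation}
\begin{split}
x_1^2\Psi(\ep X)={}&X_1^2+\ep\bigl(X_1^2X_2+\tfrac13k_3X_1^3\bigr)\\
&+\ep^2\bigl\{(X_1X_2+\tfrac12k_3X_1^2)^2+\tfrac13X_1^3X_3+\tfrac1{12}k_4X_1^4\bigr\}+\cdots.
\end{split}\label{Qexp}
\end{equation}
Taking the square root, we have proved the following.

\begin{lemma}\label{lroot}
Outside an event of negligible $P_S$ probability, $|x|\le L$, the events $\hat\lambda>0$ and $x_1>0$ coincide, and
$$R_n=\max\{r(x),0\}+O(\ep^dL^C),\qquad r(x)=x_1+\sum_{j=1}^{d-1}\ep^jr_j(x).$$
Here $r_j$ is a form of degree $j+1$ in $x_1,\dots,x_{j+1}$, divisible by $x_1$, with coefficients that are smooth in $\nu$. It contains $x_{j+1}$ only through the term $\gamma_{j+1}x_1^jx_{j+1}/(j+1)!$. In particular,
\begin{align*}
r_1&=ax_1^2+\tfrac12\gamma_2x_1x_2,\\
r_2&=\tfrac38X_1X_2^2+\tfrac5{12}k_3X_1^2X_2+\bigl(\tfrac19k_3^2+\tfrac1{24}k_4\bigr)X_1^3+\tfrac16X_1^2X_3.
\end{align*}
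\end{lemma}

\subsection*{The smooth part of the distribution}

We use the local Edgeworth expansion (Bhattacharya and Rao, 1976, theorem 22.1). Consider i.i.d.\ vectors in $\Z^k$ with all moments finite and covariance matrix $\Sigma$, whose support contains $0$ and generates $\Z^k$. Then $n^{k/2}(\det\Sigma)^{1/2}$ times a point probability of the sum equals the standardized Edgeworth density, taken to order $\ep^3$, with a uniform error $O(\ep^4)$.

For $(S,T)$ under $P_\nu$, the Fourier inversion behind this result is uniform in $\nu$. Indeed, by compactness the moments and $\Sigma^{-1}$ are bounded, and the modulus of the characteristic function is bounded away from one outside any fixed neighbourhood of $2\pi\Z^{m+d}$. We divide by the corresponding expansion for $S$, and obtain
\begin{equation}
P_S(T=t)=\frac{\ep^d\{\psi(x)+O(\ep^4)\}}{\sigma_1\cdots\sigma_d},\quad \psi(x)=\Bigl\{1+\sum_{j=1}^3\ep^jq_j(x)\Bigr\}\prod_k\phi(x_k).\label{local}
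\end{equation}
Here $q_j$ is a polynomial with the parity of $j$. Summed over $|x|\le L$, the error in (\ref{local}) is $O(\ep^4L^d)$. The weights $\psi$ are negligible outside this ball, so we may add or remove its exterior freely.

We need the cumulants of $\psi$, as series in $\ep$. Let $V$ be standard normal in $\mathbb R^m$. Let $K_j$ be $i^j/j!$ times the $j$th cumulant of $\vartheta\cdot u+V\cdot\eta$ for fixed $V$. Setting $S$ equal to its mean amounts to integrating the joint Fourier transform over $V$. Hence the logarithm of the Fourier transform of $\psi$ is, apart from a constant,
$$-\tfrac12|\vartheta|^2+\ep EK_3+\ep^2\bigl\{EK_4+\tfrac12EK_3^2-\tfrac12(EK_3)^2\bigr\}+O(\ep^3).$$
Up to $O(\ep^3)$, we read off the following. The mean of $x_k$ is $\ep m_k$, where $m_k=-\frac12\sum_j\av{u_k\eta_j^2}$. The covariance matrix is the identity plus $O(\ep^2)$. The third cumulants are $\ep\av{u_ju_ku_l}$. The fourth cumulants are $O(\ep^2)$, that of $x_1$ being $\ep^2(M_{1111}-3-3\Pi)$. The higher ones vanish. In particular,
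\begin{equation}
q_1(x)=\sum_km_kx_k+\frac16\sum_{j,k,l}\av{u_ju_ku_l}x_jx_kx_l-\frac12\sum_{j,k}\av{u_j^2u_k}x_k.\label{q1}
\end{equation}

We have $m_1=0$. In $m_2$ we may replace $\eta_j^2$ by $\eta_j^2-y_j/\nu_j$, which is orthogonal to $1$, $\eta$, $h_1$ and $h_2$. With $\nu^{-A}=\prod_{j\in A}\nu_j^{-1}$, (\ref{h1}) then gives
$$\gamma_2m_2=\frac12\sum_j\av{h_1^2(\eta_j^2-y_j/\nu_j)}=\frac1I\sum_{|A|\ge2}|A|\nu^{-A}=:N.$$
Under $P_S$, the entries of column $j$ have variance $\nu_j(1-1/n)$ and covariance $-\nu_j/n$. By (\ref{h1}) again,
\begin{align*}
E_Sx_1^2&=\frac1I\sum_{|A|\ge2}\nu^{-A}\bigl\{(1-1/n)^{|A|}+(n-1)(-1/n)^{|A|}\bigr\}\\
&=1+\ep^2(J/I-N)+O(\ep^4).
\end{align*}
By (\ref{local}), this is also $\int x_1^2\psi$ up to $O(\ep^3)$, since complete Riemann sums of a Gaussian times a polynomial have negligible error.

Now consider the cumulants of $r(x)$ under $\psi$. The $j$th one is $O(\ep^{j-2})$, by the algebraic rule for cumulants of polynomials in variables whose own cumulants have these orders (James and Mayne, 1962). The symmetry $(x,\ep)\mapsto(-x,-\ep)$ shows that it contains only powers of $\ep$ with the parity of $j$. So only the leading corrections for $j\le4$ are needed.

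The mean is $\ep a$, and the third cumulant is $\ep(M_{111}+6a)=0$. By (\ref{Qexp}), the coefficient of $\ep^2$ in the second moment is
$$\Bigl(\frac JI-N\Bigr)+\bigl(c_2M_{111}+\gamma_2\av{u_1^2u_2}+N\bigr)+\frac{k_3M_{111}}3+\gamma_2^2+3\Bigl(c_2+\frac{k_3}2\Bigr)^2+c_3+\frac{k_4}4.$$
By (\ref{ident}) and (\ref{gam}), this equals $b$. The coefficient of $\ep^2$ in the fourth cumulant is
\begin{multline*}
(M_{1111}-3-3\Pi)+\bigl(24aM_{111}+6\gamma_2\av{u_1^2u_2}\bigr)+(48a^2+3\gamma_2^2)\\
+\bigl(9c_2^2+10k_3c_2+\tfrac83k_3^2+k_4+4c_3\bigr).
\end{multline*}
The four groups come from the joint cumulants of $(x_1,x_1,x_1,x_1)$, $(x_1,x_1,x_1,r_1)$, $(x_1,x_1,r_1,r_1)$ and $(x_1,x_1,x_1,r_2)$. Inserting (\ref{ident}) and (\ref{gam}) leaves
$$-\tfrac83M_{111}^2-6c_2M_{111}+6c_2^2+10k_3c_2+\tfrac83k_3^2,$$
which is zero because $k_3=-M_{111}-3c_2$. Up to $O(\ep^3)$, the cumulants of $r$ are therefore those of a normal law with mean $\ep a$ and second moment $1+\ep^2b$.

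On $|x|\le L$ we have $\partial r/\partial x_1=1+o(1)$. Substitute $z=r(x)$ for $x_1$, expand in $\ep$ and integrate out the other variables. The image of $\psi$ is then $\phi(z)$ times a polynomial in $z$ and $\ep$, with an error $O(\ep^3)$ in $L^1$ against any polynomial weight. The cumulants just found determine that polynomial, and we arrive at the next lemma.

\begin{lemma}\label{lsmooth}
Uniformly over measurable $f$ with $|f(z)|\le1+z^2$,
$$\int_{|x|\le L}f(r(x))\psi(x)\,dx=\int f(z)\phi(z)\bigl\{1+\ep az+\tfrac12\ep^2b(z^2-1)\bigr\}dz+O(\ep^3).$$
\end{lemma}

\section{The null distribution of the test statistic}

It remains to compare lattice sums with the integral in lemma \ref{lsmooth}. Let $B_1(t)=t-\lfloor t\rfloor-\frac12$ and $B_2=B_1^2-\frac1{12}$. Let $f$ be $\phi$ times a polynomial, and let $x(t)=\delta(t-t_0)$ with $\delta$ of order $\ep$. For real $t^*$ and $x^*=x(t^*)$, the Euler--Maclaurin formula gives, for every $k$,
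\begin{equation}
\begin{split}
\delta\sum_{t\in\Z,\,t>t^*}f(x(t))={}&\int_{x^*}^\infty f+\delta B_1(t^*)f(x^*)-\tfrac12\delta^2B_2(t^*)f'(x^*)\\
&+O(\ep^3e^{-(x^*)^2/4}+\ep^k).
\end{split}\label{EM}
\end{equation}
We take $d=4$ in the first two parts of this section.

\subsection*{The expectation}

By lemma \ref{lroot}, $Q_n=r(x)^21\{x_1>0\}+O(\ep^4L^C)$ outside a negligible event. This event may be ignored in expectations. Indeed, $Q_n$ is at most $-2$ times the maximized null log likelihood, so that $Q_n\le2(1+L)\sum_jS_j$.

Insert (\ref{local}). The sums over $T_4$, $T_3$ and $T_2$ are complete and may be replaced by integrals. The last sum is over $T_1>np$, and we use (\ref{EM}) with $x^*=0$. For $E_SQ_n$ we have $f(0)=f'(0)=0$, since $x_1$ divides $r$. For $P_S(\hat\lambda>0)$ we have $f(0)=\phi(0)+O(\ep^2)$ and $f'(0)=O(\ep)$, since $q_1$ is odd. Lemma \ref{lsmooth} evaluates the integrals in both cases.

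Finally, $\nu$ leaves a fixed neighbourhood of $\mu$ with negligible probability, and a smooth compactly supported function of $\nu$ has expectation equal to its value at $\mu$ plus $O(\ep^2)$. This gives our first result.

\begin{proposition}\label{pmean}
With $a$, $b$, $p$ and $\sigma_1$ evaluated at $\nu$,
\begin{align*}
E_SQ_n&=\tfrac12+2\phi(0)a\,n^{-1/2}+\tfrac12b\,n^{-1}+O(n^{-3/2}),\\
P_S(\hat\lambda>0)&=\tfrac12+\phi(0)\bigl\{a+B_1(np)/\sigma_1\bigr\}n^{-1/2}+O(n^{-3/2}).
\end{align*}
The first formula also holds for $EQ_n$, with $a$ and $b$ evaluated at $\mu$.
\end{proposition}

\subsection*{The distribution function}

Let $z$ range over a compact subset of $(0,\infty)$, and put
$$\tau=np+\sigma_1(z\sqrt n-az^2),\qquad \omega=\tfrac12\sigma_1\gamma_2z,\qquad v_t=(\tau-t)/\omega.$$
We parametrize $x_1$ by $v$ through $x_1=z-\ep r_1(z,v)$. By (\ref{tri}), $T_1=t$ then means $v=v_t$. Further, let
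$$g(v)=\frac2{\gamma_2z}\Bigl(r_1\frac{\partial r_1}{\partial x_1}-r_2\Bigr)(z,v,0),\qquad \beta=\frac{\gamma_3z}{3\gamma_2},$$
so that $g$ is a quadratic polynomial, and let $\Delta=x_2-v-\ep g(v)+\ep\beta x_3$. When $T_1=t$, the inequality $\Delta>0$ is the same as $T_2>\tau'_t-\omega'x_3$, where $\omega'=\sigma_2\beta$ and
\begin{equation}
\tau'_t=n\av{t_2}+\av{t_2u_1}\{z\sqrt n-r_1(z,v_t)\}+\sigma_2\{v_t\sqrt n+g(v_t)\}.\label{taup}
\end{equation}
The lattice effects will be expressed by
$$\Theta_k(\tau,\omega;f)=\int B_k(\tau-\omega v)f(v)\phi(v)\,dv.$$
For polynomial $f$, this is a rapidly converging Fourier series in $\tau$ without constant term. For example,
\begin{equation}
\Theta_1(\tau,\omega;1)=-\sum_{l\ge1}\frac{\sin(2\pi l\tau)}{\pi l}\,e^{-2\pi^2l^2\omega^2}.\label{theta}
\end{equation}
We compute $P_S(R_n>z)$ in four steps.

\emph{Step 1: the region.} We claim that $\{R_n>z\}$ may be replaced by
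$$\mathcal A=\{v\le-2L\}\cup\{|v|<2L,\ \Delta>0\}$$
at a cost $O(\ep^3)$. For $|x|\le L$,
$$r(x)-z=\tfrac12\ep\gamma_2z(x_2-v)+O(\ep^2L|v|+\ep^2L^3).$$
So, on the event of lemma \ref{lroot}, the two sets agree when $|v|\ge2L$. For $|v|<2L$, put $D=1+|v|+|x|$. Taylor expansion in $x_1$ gives
\begin{multline*}
R_n-z=\ep\{r_1(z,x_2)-r_1(z,v)\}\\
+\ep^2\Bigl\{r_2(z,x_2,x_3)-r_1(z,v)\frac{\partial r_1}{\partial x_1}(z,x_2)\Bigr\}+O(\ep^3D^C).
\end{multline*}
In the $\ep^2$ term, insert $x_2=v+\Delta+O(\ep D^2)$. The result is
$$R_n-z=\tfrac12\ep\gamma_2z\bigl[\Delta\{1+o(1)\}+O(\ep^2D^C)\bigr].$$
Thus the sets can differ only where $|\Delta|\le C\ep^2D^C$. There $|v-x_2|\le1$, so $D$ is comparable to $1+|x|$.

We count such lattice points with $j\le D<j+1$. There are $O(j)$ choices of $T_1$. Next, $x_2$ is confined to an interval of length $O(\ep j^C)$, which leaves $O(j^C)$ choices of $T_2$. Since $\beta\ge c$, the same is then true of $x_3$ and $T_3$. Finally, there are $O(j/\ep)$ choices of $T_4$. The main term of (\ref{local}) gives each point the weight $O(\ep^4e^{-cj^2})$. Summing over $j$ proves the claim.

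The corresponding set in $\mathbb R^4$ has volume $O(\ep^3j^C)$. Hence lemma \ref{lsmooth} also gives
\begin{equation}
\int_{\mathcal A}\psi=1-\Phi(z)+\phi(z)(\ep a+\tfrac12\ep^2bz)+O(\ep^3).\label{smoothpart}
\end{equation}
As $\mathcal A$ does not involve $x_4$, we sum out $T_4$. From now on, $\psi$ is the marginal density of $(x_1,x_2,x_3)$.

\emph{Step 2: the sum over $T_3$.} If $|v|\ge2L$, the sums over $T_3$ and $T_2$ are complete or empty. Otherwise, for given $T_1=t$ and $T_2$, the sum is over $x_3>x_3^*=(\tau'_t-T_2)/\omega'$. Note that $|v|\le|x_2|+|x_3^*|+1$. By (\ref{EM}), replacing this sum by an integral costs $O(\ep)\exp[-c\{v^2+(x_3^*)^2\}]$, apart from negligible terms. This is to be multiplied by $\ep^2/(\sigma_1\sigma_2)$ and summed over $T_2$ and $T_1$. Since $x_3^*$ and $v$ move in steps of $1/\omega'$ and $1/\omega$, the total cost is $O(\ep^3)$.

\emph{Step 3: the sum over $T_2$.} For given $T_1=t$ with $|v_t|<2L$, and given $x_3$, apply (\ref{EM}) with $t^*=\tau'_t-\omega'x_3$. Besides the integral, we get
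$$\frac{\ep}{\sigma_2}B_1(\tau'_t-\omega'x_3)\phi(z)\phi(v_t)\phi(x_3)+O\bigl(\ep^2e^{-c(v_t^2+x_3^2)}\bigr).$$
Integrate over $x_3$, multiply by $\ep/\sigma_1$ and sum over $t$. This contributes $\ep^2\phi(z)W_2+O(\ep^3)$, where
\begin{equation}
W_2=\frac1{\sigma_1\sigma_2}\sum_{t\in\Z}\phi(v_t)\,\Theta_1(\tau'_t,\omega';1).\label{W2}
\end{equation}

\emph{Step 4: the sum over $T_1$.} Now $x_2$ and $x_3$ are continuous, and we may assume that $|x_2|,|x_3|\le L$. The equation $v+\ep g(v)=x_2+\ep\beta x_3$ has exactly one root $v^*$ in $(-2L,2L)$, and $\mathcal A$ becomes $T_1>\tau-\omega v^*$. Apply (\ref{EM}) once more. The integral term is (\ref{smoothpart}). In the two boundary terms, change variables from $x_2$ to $v=v^*$. We have
\begin{multline*}
\psi\bigl(z-\ep r_1(z,v),\,v+\ep g(v)-\ep\beta x_3,\,x_3\bigr)\{1+\ep g'(v)\}\\
=\phi(z)\phi(v)\phi(x_3)\bigl[1+\ep\{q_1+zr_1-vg+\beta vx_3+g'\}\bigr]+O\bigl(\ep^2e^{-c(v^2+x_3^2)}\bigr),
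\end{multline*}
and to leading order $\partial\psi/\partial x_1=-z\phi(z)\phi(v)\phi(x_3)$. Put
$$\tilde q(v)=q_1(z,v)+zr_1(z,v)+g'(v)-vg(v),$$
where $q_1(z,v)$ is (\ref{q1}) with all indices in $\{1,2\}$. After integration over $x_3$ and $v$, the boundary terms equal $\ep\phi(z)W_1+O(\ep^3)$, where
\begin{equation}
W_1=\frac1{\sigma_1}\Theta_1(\tau,\omega;1+\ep\tilde q)+\frac{\ep z}{2\sigma_1^2}\Theta_2(\tau,\omega;1).\label{W1}
\end{equation}
Both $W_1$ and $W_2$ are bounded, and continuous in $z$. Adding the contributions, we obtain the main result.

\begin{proposition}\label{pmain}
Let $m\ge2$. Uniformly for $\nu$ in compact subsets of $(0,\infty)^m$ and $z$ in compact subsets of $(0,\infty)$,
$$P_S(Q_n>z^2)=G_n(z;\nu)+O(n^{-3/2}),$$
where, with $a$ and $b$ from (\ref{ab}) and $W_1$ and $W_2$ from (\ref{W1}) and (\ref{W2}),
$$G_n(z;\nu)=1-\Phi(z)+\phi(z)\Bigl(\frac{a+W_1}{\sqrt n}+\frac{bz/2+W_2}{n}\Bigr).$$
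\end{proposition}

\subsection*{The atoms}

The counting in step 1 can be continued to any depth. Let $d\ge4$ be arbitrary. Consider two lattice points $x$ and $x'$, of norm at most $L$, at which $r$ is within $\ep^dL^C$ of $z$. Then $x_1\ge z/2$. Suppose that they have the same $T_1,\dots,T_{k-1}$, where $1\le k\le d$. By lemma \ref{lroot},
$$r(x)-r(x')=\ep^{k-1}\gamma_kx_1^{k-1}(x_k-x_k')/k!+O(\ep^kL^C).$$
Hence $x_k-x'_k=O(\ep L^C)$, which leaves $O(L^C)$ possible values of $T_k$. Taking $k=1,\dots,d$ in turn, we see that there are only $O(L^C)$ such points. By (\ref{local}), each has probability $O(\ep^d)$. This proves the following.

\begin{proposition}\label{patoms}
For every $d\ge4$ there is a $C$ such that, with the same uniformity as in proposition \ref{pmain},
$$P_S(|R_n-z|\le n^{-d/2})=O\{n^{-d/2}(\log n)^C\}.$$
In particular, $P_S(Q_n=z^2)=O(n^{-k})$ for every $k$.
\end{proposition}

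\section{Corrected tests}

Fix $0<\alpha<1/2$. For $\nu$ in a compact set and large $n$, the equation $G_n(z;\nu)=\alpha$ has a root in $[z_\alpha/2,2z_\alpha]$, by continuity. Let $z_n^G$ be the smallest such root, and put $z_n^G=z_\alpha$ if there is none or if some total is zero. By proposition \ref{pmain}, $P_S(R_n>z_n^G)=\alpha+O(n^{-3/2})$.

Next, let $z_n^E$ be the smallest $z$ with $P_S(R_n>z)\le\alpha$. It depends on $S$ and $n$ only. We have $P_S(R_n\ge z_n^E)\ge\alpha$, and $z_n^E\to z_\alpha$ uniformly by proposition \ref{pmain}. The atom at $z_n^E$ is therefore negligible, by proposition \ref{patoms}. Averaging over $S$, we get the following.

\begin{proposition}\label{ptests}
Under $H_0$, uniformly for $\mu$ in compact subsets of $(0,\infty)^m$, and for every $k$,
$$P(R_n>z_n^G)=\alpha+O(n^{-3/2}),\qquad 0\le\alpha-P(R_n>z_n^E)=O(n^{-k}).$$
\end{proposition}

\subsection*{Smooth critical values}

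We now ask when $W_1$ and $W_2$ may be left out. Fix $\mu$ and $z>0$. Let $\hat z$ be an infinitely differentiable function of $(\nu,\ep)$ near $(\mu,0)$, with
\begin{equation}
\hat z=z+\ep f_1(\nu)+\ep^2f_2(\nu)+O(\ep^3).\label{zhat}
\end{equation}
By proposition \ref{pmain}, $P(R_n>\hat z)=EG_n(\hat z;\nu)+O(\ep^3)$. Here and below, functions of $\nu$ are multiplied by a smooth cutoff that equals one near $\mu$ and has small compact support. By Taylor expansion, the part of $G_n$ without $W_1$ and $W_2$ has expectation $G_n^0+O(\ep^3)$, where, with all functions evaluated at $\mu$,
$$G_n^0=1-\Phi(z)+\phi(z)\bigl[\ep(a-f_1)+\ep^2\{\tfrac12z(b+f_1^2-2af_1)-f_2\}\bigr].$$

To average the other terms we sum by parts. Let $w=\sqrt n(\nu-\mu)$ and $e(t)=e^{2\pi it}$, and let $\|t\|$ be the distance from $t$ to $\Z$. Say that $f(w)$ has \emph{size} $\Gamma$ if $f$ and its derivatives of orders one and two are $O\{\Gamma(1+|w|)^C\}$.

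Fix all totals but $S_j$, and write $E_j$ for the expectation over $S_j$. The Poisson law satisfies $E_jF(S_j+1)=E_j\{(1+\ep w_j/\mu_j)F(S_j)\}$. Hence, for real $\vartheta$,
$$\{e(\vartheta)-1\}E_j\{f\,e(\vartheta S_j)\}=E_j\{(\mathcal Df)\,e(\vartheta S_j)\},$$
where $\mathcal Df(w_j)=(1+\ep w_j/\mu_j)f(w_j-\ep)-f(w_j)$. If $f$ has size $\Gamma$, then $\mathcal D^2f=O\{\ep^2\Gamma(1+|w|)^C\}$. Using the identity twice, and also the trivial bound, we get
\begin{equation}
|E_j\{f\,e(\vartheta S_j)\}|\le C\Gamma\Bigl(1+\sum_{k\ne j}|w_k|\Bigr)^C(1+\|\vartheta\|/\ep)^{-2}.\label{parts}
\end{equation}

\emph{The term $W_2$.} We show that $E\{\phi(\hat z)W_2\}=O(\ep)$ for every $\mu$. By (\ref{theta}),
$$\phi(\hat z)W_2=\sum_{l\ne0}A_l(\nu,\ep)\sum_t\phi(v_t)e(l\tau'_t),$$
where $A_l$ and its first two derivatives in $\nu$ are $O(e^{-cl^2})$. By (\ref{taup}), $\tau'_t=nF(\nu,\ep)+\sqrt n\sigma_2v_t+\tilde g(v_t)$. Here $F$ is smooth, and $\tilde g$ is a quadratic with smooth coefficients. Poisson summation in $t$ gives
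$$\sum_t\phi(v_t)e(l\tau'_t)=\omega\sum_{k\in\Z}e(k\tau+lnF)\,H_l(k\omega-l\sqrt n\sigma_2),$$
where $H_l(s)=\int\phi(v)e\{l\tilde g(v)-sv\}dv$. Integration by parts shows that $H_l$ and its first two derivatives in $(s,\nu)$ are $O\{|l|^C(1+|s|)^{-5}\}$.

Let $k_0$ be the value of $l\sqrt n\sigma_2/\omega$ at $\nu=\mu$, and put $K=1+|k-k_0|$. Note that $\ep|k|=O(|l|+K)$. The argument of $H_l$ is $\omega\{k-k_0+O(|l||w|)\}$, and its $w$ derivatives are $O(|l|+K)$. The phase is
$$k\tau+lnF=kS_1\nu_2\cdots\nu_m+n\tilde F(\nu),$$
where $\tilde F$ has derivatives $O(|l|+K)$. Subtract from $n\tilde F$ its tangent plane at $\mu$, which is affine in $S$. The remainder has first and second $w$ derivatives $O\{(|l|+K)(1+|w|)\}$. Thus the term with indices $(l,k)$ can be written
$$f(w)\,e(kS_1\nu_2\cdots\nu_m+\vartheta\cdot S),$$
where $\vartheta\in\mathbb R^m$ is nonrandom and $f$ has size $\Gamma=e^{-cl^2}K^{-3}$.

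The terms with $K>|k_0|/2$ contribute $O(\ep^2)$ in total, by the trivial bound. In the other terms, $|k|$ is of exact order $|l|/\ep$. Apply (\ref{parts}) with $j=1$ and frequency $k\nu_2\cdots\nu_m+\vartheta_1$, and then fix $S_3,\dots,S_m$. When $S_2$ increases by one, this frequency moves by a constant step of exact order $|l|\ep$. Over $\lceil1/\ep\rceil$ consecutive values of $S_2$, the frequencies are thus $c\ep$ separated and lie in an interval of length $O(|l|)$. So the last factor in (\ref{parts}) sums to $O(|l|)$ over such a block.

The point probabilities of $S_2$ are $O\{\ep(1+|w_2|)^{-j}\}$ for every $j$. Hence the term has expectation $O(\ep|l|\Gamma)$. Summing over $k$ and $l$ gives $O(\ep)$, as claimed.

\emph{The term $W_1$.} Put
$$p_j=\prod_{k\ne j}\mu_k,\qquad \delta_l=\max_j\|lp_j\|.$$
We have $\phi(\hat z)W_1=\sum_{l\ne0}A_l(\nu,\ep)e(l\tau)$, with new coefficients $A_l$ obeying the same bounds. The $p_j$ are the partial derivatives of $p$ at $\mu$. So $\tau-\sum_jp_jS_j$ has first and second $w$ derivatives $O(1+|w|)$, and (\ref{parts}) gives
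\begin{equation}
|E\{A_l\,e(l\tau)\}|\le Ce^{-cl^2}(1+\delta_l/\ep)^{-2}.\label{level1}
\end{equation}
If $\delta_l\ge ce^{-l}$ for all $l\ge1$, the sum over $l$ is $O(\ep^2)$. If some $p_j$ is irrational, it is $o(1)$ by dominated convergence.

Suppose instead that all $p_j$ are rational, with least common denominator $l_0$. By (\ref{level1}), only multiples of $l_0$ contribute in the limit, and for these $l\sum_jp_jS_j$ is an integer. With all functions evaluated at $\mu$, and $\nabla^2p$ the Hessian of $p$,
$$\tau-\sum_jp_jS_j=\zeta_n+\tfrac12w^{\mathsf T}(\nabla^2p)w+z\nabla\sigma_1\cdot w+\sigma_1(f_1-az^2)+o_p(1),$$
where $\zeta_n=\sigma_1z\sqrt n-(m-1)np$. The vector $w$ is asymptotically normal, and the characteristic function of a quadratic polynomial in a normal vector has no zeros. By (\ref{theta}), it follows that $E\{\phi(\hat z)W_1\}=\phi(z)\Xi(\zeta_n)+o(1)$. Here $\Xi$ is continuous with period one and mean zero, and its Fourier coefficient at $l_0$ is not zero.

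The sequence $\zeta_n$ is dense modulo one. If $(m-1)p$ is irrational, this holds because $\zeta_{n+1}-\zeta_n$ tends to an irrational number. If it is rational, restrict $n$ to multiples of its denominator, and use that $\sqrt n$ tends to infinity in steps that tend to zero. We have now proved the following.

\begin{proposition}\label{psmooth}
Assume $H_0$, and let $\hat z$ be a smooth critical value as in (\ref{zhat}).
\begin{enumerate}
\item[(i)] If $\inf_{l\ge1}e^l\delta_l>0$, then $P(R_n>\hat z)=G_n^0+O(n^{-3/2})$. The condition holds when some $p_j$ is neither rational nor a Liouville number, and hence for almost every $\mu$.
\item[(ii)] If some $p_j$ is irrational, then $P(R_n>\hat z)=G_n^0+o(n^{-1/2})$.
\item[(iii)] If all $p_j$ are rational, then the limit points of $\sqrt n\{P(R_n>\hat z)-G_n^0\}$ form a bounded interval with $0$ in its interior.
\end{enumerate}
\end{proposition}

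For the test (\ref{simple}) we have $G_n^0=\alpha$. For the uncorrected test, and for any Bartlett factor $1+B(\nu)/n$ with $B$ smooth, we have $f_1=0$, while $a<0$.

We can also evaluate the conditional expectation considered by Larsson (2021). If some $p_j$ is irrational, (\ref{parts}) gives $E\,e\{lnp(\nu)\}\to0$ for $l\ne0$. Then $np(\nu)$ is asymptotically uniform modulo one. If $m=2$ and the $\mu_j$ are integers, then $np(\nu)\equiv w_1w_2$ modulo one, and $w_1w_2$ has a symmetric continuous limit law. In both cases $EB_1\{np(\nu)\}\to0$. Averaging the two formulas of proposition \ref{pmean} and dividing, we get the last statement below.

\begin{corollary}\label{cor}
The test (\ref{simple}) has size $\alpha+O(n^{-3/2})$ for almost every $\mu$. At every $\mu$, the size errors of the uncorrected and the Bartlett corrected tests are $O(n^{-1/2})$ but not $o(n^{-1/2})$. If some $p_j$ is irrational, or if $m=2$ and the $\mu_j$ are integers, then
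$$E(Q_n\mid\hat\lambda>0)=1+\sqrt{2/\pi}\,a\,n^{-1/2}+o(n^{-1/2}),\qquad a<0.$$
\end{corollary}

\section{Numerical examples}

For $m=2$ we have $I=J=1/p$, $h_1=\eta_1\eta_2$ and $h_2=\prod_j(\eta_j^2-y_j/\nu_j)$. Thus $M_{111}=p^{-1/2}$, $M_{12}=0$, $M_{22}=M_{112}=4$ and $M_{1111}=\prod_j(3+1/\nu_j)$. At $\nu=\mu$ this gives
$$a=-\frac1{6\sqrt{\mu_1\mu_2}},\qquad b=\frac{1+9\mu_1+9\mu_2+15\mu_1\mu_2}{6\mu_1\mu_2}.$$
This $b$ is the constant in Larsson's bivariate Bartlett factor. By lemma \ref{lsmooth}, it describes the second moment of the signed root over both tails. We have not compared (\ref{ab}) with his formula for $m>2$.

For $\mu=(1,1,1)$ we find $I=4$, $J=3$, $M_{111}=37/8$, $M_{12}=0$, $M_{22}=23/4$, $M_{112}=47/4$ and $M_{1111}=289/4$. The table shows the two terms in the expansion of $2EQ_n-1$ at $n=100$, for the four cases that Larsson simulated. The entries are computed from the formulas.

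\begin{center}
\begin{tabular}{lrrrr}
\hline
$\mu$ & $a$ & $b$ & $4\phi(0)a/\sqrt n$ & $b/n$\\
\hline
$(1,1)$ & $-0.167$ & $5.67$ & $-0.027$ & $0.057$\\
$(5,5)$ & $-0.033$ & $3.11$ & $-0.005$ & $0.031$\\
$(20,20)$ & $-0.008$ & $2.65$ & $-0.001$ & $0.027$\\
$(1,1,1)$ & $-0.771$ & $19.43$ & $-0.123$ & $0.194$\\
\hline
\end{tabular}
\end{center}

The pattern agrees with his findings. The Bartlett approximation worked well in the second and third cases, where the new term is small. It overestimated the expectation in the other two. In the last case, the new term is the larger of the two from about $n=250$ on.

The size of the leading oscillation is governed by the factor $e^{-2\pi^2\omega^2}$ in (\ref{theta}). For $m=2$, (\ref{gam}) gives $\omega^2=z^2\{\nu_1\nu_2+(\nu_1+\nu_2)/2\}$. At the 5\% level, the factor is about $0.06$ for $\nu=(0.05,0.05)$, but about $e^{-107}$ for $\nu=(1,1)$. So the obstruction in proposition \ref{psmooth}(iii) can matter numerically only for sparse counts.

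\section{Conclusion}

In this model, the leading size error of the likelihood ratio test is of order $n^{-1/2}$, and a Bartlett factor cannot remove it. It consists of a shift in the root of the statistic and a lattice oscillation. Correcting the shift and the scale gives error $O(n^{-3/2})$ for almost all parameter values, in any dimension. Correcting the oscillations as well gives this order locally uniformly. Exact conditioning gives every order, because the atoms of the statistic away from zero are smaller than any power of $1/n$.

All results assume a fixed dimension, and means that are bounded away from zero and infinity. We have not run simulations, so the small sample behaviour of the new tests remains to be examined.

\section*{References}
\begingroup\parindent0pt\parskip.2cm

Ahmed, M.S. (1961) On a locally most powerful boundary randomized similar test for the independence of two Poisson variables. {\it Annals of Mathematical Statistics} 32, 809-827.

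Bartlett, M.S. (1937) Properties of sufficiency and statistical tests. {\it Proceedings of the Royal Society of London, Series A} 160, 268-282.

Bhattacharya, R.N., Rao, R.R. (1976) {\it Normal Approximation and Asymptotic Expansions.} Wiley, New York.

Decrouez, G., Hall, P. (2013) Normal approximation and smoothness for sums of means of lattice-valued random variables. {\it Bernoulli} 19, 1268-1293.

del Castillo, J., L\'opez-Ratera, A. (2006) Saddlepoint approximation in exponential models with boundary points. {\it Bernoulli} 12, 491-500.

DiCiccio, T.J., Martin, M.A., Stern, S.E. (2001) Simple and accurate one-sided inference from signed roots of likelihood ratios. {\it Canadian Journal of Statistics} 29, 67-76.

Efron, B. (1975) Defining the curvature of a statistical problem (with applications to second order efficiency). {\it Annals of Statistics} 3, 1189-1242.

Elkantassi, S., Bellio, R., Brazzale, A.R., Davison, A.C. (2023) Improved inference for a boundary parameter. {\it Canadian Journal of Statistics} 51, 780-799.

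Esseen, C.-G. (1945) Fourier analysis of distribution functions. {\it Acta Mathematica} 77, 1-125.

Frydenberg, M., Jensen, J.L. (1989) Is the `improved likelihood ratio statistic' really improved in the discrete case? {\it Biometrika} 76, 655-661.

G\"otze, F., van Zwet, W.R. (2021) An expansion for a discrete non-lattice distribution. arXiv:2103.12018 (manuscript dated 2005).

James, G.S., Mayne, A.J. (1962) Cumulants of functions of random variables. {\it Sankhy\=a, Series A} 24, 47-54.

Karlis, D. (2003) An EM algorithm for multivariate Poisson distribution and related models. {\it Journal of Applied Statistics} 30, 63-77.

Larsson, R. (2021) Bartlett correction of an independence test in a multivariate Poisson model. arXiv:2103.10058.

Lawley, D.N. (1956) A general method for approximating to the distribution of likelihood ratio criteria. {\it Biometrika} 43, 295-303.

Self, S.G., Liang, K.Y. (1987) Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. {\it Journal of the American Statistical Association} 82, 605-610.

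\endgroup
\end{document}
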